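# Equilibria and the Value of Benevolent Lies in Group Argument Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

When several agents evaluate the same argumentation graph, their labelings have to be merged into one. The skeptical operator does this without overruling anyone, and a single agent who profits from lying to it is known to help the others as well. We ask what such lies are worth when every agent may lie. We assume that $n\ge2$ agents hold and submit complete labelings, know one another's opinions, and rank outcomes by the same Hamming-type distance. Sincere voting can then be worse than the optimum by an unbounded factor. In contrast, the skeptical operator always has a pure Nash equilibrium that leaves no agent worse off than sincere voting and is within a factor $2n-2$ of the optimum, in total and in maximum distance at once. Every equilibrium that no other equilibrium Pareto dominates, and every subgame perfect equilibrium of an open roll call, is within a factor $2n-\frac1{n-1}$ in total distance. Both constants are exact for every $n$ and for each of four standard distances. Under the Hamming distance, finding an equilibrium within a constant factor is NP-hard, and the credulous and super credulous operators may have no pure equilibrium.

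## 1 Introduction

In Dung's theory [10], a debate is a directed graph of arguments and defeats. A coherent position in the debate is a *complete labeling*, which marks each argument as accepted, rejected or undecided [6]. A graph usually supports several such positions, so a group needs a rule for merging those of its members [16].

Caminada and Pigozzi [7] gave three rules: the skeptical, credulous and super credulous operators. All three are *compatible*, meaning that the group never accepts what a member rejects or rejects what a member accepts. Awad, Caminada, Pigozzi, Podlaszewski and Rahwan [2], extending [8], compared them under eight classes of preferences. They found that all three can be manipulated under most classes. However, lies under the skeptical operator are *benevolent*: an agent who gains by lying to a sincere group benefits the rest of the group too.

That result concerns one liar, and it does not say how close lying can bring the group to a good outcome. The following example shows that one liar may achieve nothing where two achieve a great deal.

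**Example 1 (A Bridge Inspection).** Three inspectors consider three diagnoses $A_1,A_2,A_3$ of a crack, which defeat one another. Each diagnosis defeats the argument $B$ that the bridge is sound. In turn, $B$ defeats $m$ arguments for various precautions. Inspector $i$ accepts $A_i$ and rejects the other diagnoses. All three therefore reject $B$ and accept every precaution, a pattern known as a floating conclusion [13].

A compatible outcome must leave the diagnoses undecided, and with them everything else. Each inspector then disagrees with the outcome on $m+4$ arguments. No single lie changes the skeptical outcome, because the other two inspectors still disagree. But if inspectors 2 and 3 both submit the labeling of inspector 1, the numbers of disagreements fall to $0$, $2$ and $2$, and nobody wishes to deviate.

This suggests two questions.

1. Is there always a stable combination of lies that harms nobody and brings the group close to the social optimum? How close?
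2. Can the group avoid the bad equilibria?

The paper makes three contributions. Throughout, opinions and ballots are complete labelings, opinions are commonly known, and strategies are pure. In the quantitative results, all agents use the same distance.

First, we determine the value of lying under the skeptical operator. With two sincere agents, its social cost can exceed the optimum by any factor. With at most $n-1$ liars, there is always an equilibrium that every agent weakly prefers to sincere voting and that is within a factor $2n-2$ of the optimum. This factor is exact for each of the four distances of [2]. For the set based preferences of [2], some equilibrium is Pareto optimal among all complete labelings.

Second, we show that two simple devices exclude the very bad equilibria: discarding Pareto dominated equilibria, and voting openly in turn. Both have worst-case factor exactly $2n-\frac1{n-1}$.

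Third, we identify two limits, under the Hamming distance and its IUO variant. Good equilibria are NP-hard to find. The credulous and super credulous operators may have no equilibrium, for any number $n\ge2$ of agents.

Proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Abstract Argumentation Framework

An *argumentation framework* is a finite set $\mathcal A$ of arguments with a defeat relation $\rightharpoonup$. A *labeling* is a function $L:\mathcal A\to\{\mathtt{in},\mathtt{out},\mathtt{undec}\}$. Arguments labeled $\mathtt{in}$ or $\mathtt{out}$ are *decided*.

**Definition 1 (Admissible and complete labelings [6]).** A labeling is *admissible* if all defeaters of an $\mathtt{in}$ argument are $\mathtt{out}$, and every $\mathtt{out}$ argument has an $\mathtt{in}$ defeater. It is *complete* if, in addition, every argument whose defeaters are all $\mathtt{out}$ is $\mathtt{in}$, and every argument with an $\mathtt{in}$ defeater is $\mathtt{out}$.

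We write $L\sqsubseteq L'$, and say that $L$ is *below* $L'$, if $L'$ agrees with $L$ on every argument that $L$ decides. Two labelings are *compatible* if no argument is $\mathtt{in}$ in one and $\mathtt{out}$ in the other.

### 2.2 Aggregation Operators

There are $n\ge2$ agents. Agent $i$ has an *opinion* $L_i$ and submits a *ballot* $R_i$, both complete labelings. She is *sincere* if $R_i=L_i$. We write $P=(L_1,\dots,L_n)$ and $R=(R_1,\dots,R_n)$.

The labeling $\sqcap R$ gives an argument a decided label if all ballots give it that label. The labeling $\sqcup R$ gives it a decided label if some ballot does and none gives the opposite one. In both, all other arguments are undecided.

By [7], every labeling $L$ has a greatest admissible labeling $L{\downarrow}$ below it, and every admissible $L$ has a least complete labeling $L{\uparrow}$ above it.

**Definition 2 (Skeptical, credulous and super credulous operators [7]).**
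$$so(R)=(\sqcap R){\downarrow},\qquad co(R)=(\sqcup R){\downarrow},\qquad sco(R)=co(R){\uparrow}.$$

We call an operator *compatible* if its outcome is always admissible and compatible with every ballot. We call it *unanimous* if it returns $L$ when all ballots equal $L$. The three operators are clearly unanimous, and they are compatible by [7].

The labeling $so(R){\uparrow}$ is admissible and lies below every ballot, so it equals $so(R)$. Hence **$so(R)$ is the greatest complete labeling below all ballots**. We use this fact throughout.

### 2.3 Distance Measures

**Definition 3 (Additive distance).** Fix $\alpha\in[1,2]$ and weights $w_A>0$. Let $\delta$ be the metric on labels with $\delta(\mathtt{in},\mathtt{out})=\alpha$ and $\delta(\mathtt{in},\mathtt{undec})=\delta(\mathtt{out},\mathtt{undec})=1$. The associated *additive distance* is
$$d(L,L')=\sum_{A\in\mathcal A}w_A\,\delta\big(L(A),L'(A)\big).$$

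Two arguments belong to the same *issue* [3] if they have equal labels in all complete labelings, or opposite labels in all complete labelings. Here $\mathtt{undec}$ counts as its own opposite.

The four distances of [2] are additive, and we call them *standard*.

| | $\alpha=1$ | $\alpha=2$ |
|---|---|---|
| $w_A=1$ | Hamming | IUO Hamming |
| $w_A=1/(\text{size of the issue of }A)$ | Issue-wise | IUO Issue-wise |

*Table 1: The standard distances. IUO means that* undec *lies midway between* in *and* out.

On complete labelings, the second row counts each issue once, as in [2]. The formula extends these two distances to all labelings.

### 2.4 Preferences

Under *distance based* preferences, all agents use the same additive distance, and agent $i$ prefers outcomes closer to $L_i$. The *cost vector* and the *social cost* of a labeling $Z$ are
$$c(Z)=\big(d(L_1,Z),\dots,d(L_n,Z)\big),\qquad SC(Z)=\sum_i d(L_i,Z).$$

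Under *Hamming set* preferences, agent $i$ weakly prefers $Z$ to $W$ if the set of arguments on which $Z$ differs from $L_i$ is contained in the corresponding set for $W$. *IUO Hamming sets* preferences require this inclusion separately for $\mathtt{in}$/$\mathtt{out}$ differences and for decided/undecided differences. On complete labelings, the issue-wise versions of these two classes give the same relations [2]. We call all four classes *set based*.

A labeling *Pareto dominates* another if all agents weakly prefer it and some agent strictly prefers it. A labeling is *Pareto optimal in* a set if no member of the set dominates it.

## 3 Equilibria

**Definition 4 (Equilibrium).** Given an operator and a profile $P$, the ballots $R$ form an *equilibrium* if no agent can obtain an outcome she strictly prefers by changing her own ballot. We write $\mathcal E(P)$ for the set of equilibrium outcomes of the skeptical operator.

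### 3.1 Connections between Lies and Equilibria

Under the skeptical operator, each agent can withdraw commitments on her own, but she needs everyone else in order to add one. This gives a simple test, valid for all the preferences above.

**Lemma 1.** *A complete labeling $Z$ belongs to $\mathcal E(P)$ if and only if no agent strictly prefers some complete $W\sqsubseteq Z$ to $Z$.*

In particular, the sincere outcome $so(P)$ belongs to $\mathcal E(P)$, even when the sincere ballots are not an equilibrium. It can be a very poor outcome.

**Observation 1.** *For every standard distance, $n\ge2$ and $C>0$, there are a framework, a profile and a complete labeling $O$ with the following property. Whenever at least two agents are sincere, every compatible operator returns an outcome $Z$ with $SC(Z)>C\cdot SC(O)$.*

Any bounded guarantee must therefore allow at least $n-1$ agents to lie.

### 3.2 Case 1: Set Based Preferences

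In [2], the sincere skeptical outcome is shown to be Pareto optimal among the admissible labelings below all opinions. In equilibrium, the restriction to labelings below the opinions can be dropped.

**Theorem 1.** *Suppose each agent has set based preferences, not necessarily from the same class. Then some $Z\in\mathcal E(P)$ is weakly preferred to $so(P)$ by every agent and is Pareto optimal in the set of all complete labelings.*

### 3.3 Case 2: Distance Based Preferences

#### 3.3.1 The Skeptical Operator

With distances, an agent may give up labels she agrees with in order to remove labels she disagrees with. One such withdrawal can invite another, so a good compromise can unravel. The main theorem limits the damage. Put
$$\beta=\frac{2n-3}{n-1}.$$

**Theorem 2.** *For every framework, additive distance and profile, the skeptical operator has an equilibrium in which one agent is sincere and all others submit the outcome $Z^*$, such that for every agent $i$:*

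*(a) $d(L_i,Z^*)\le d(L_i,so(P))$;*

*(b) $d(L_i,Z^*)\le 2\,d(L_i,\sqcap P)$;*

*(c) $d(L_i,Z^*)\le d(L_i,O)+\beta\sum_{k\ne i}d(L_k,O)$ for every labeling $O$;*

*(d) $d(L_i,Z^*)<d(L_i,W)$ for every complete $W\sqsubseteq Z^*$ other than $Z^*$.*

Part (a) says that the lies jointly harm nobody. Part (b) concerns the price of logical consistency. The labeling $\sqcap P$ records everything the agents agree on, but it need not be admissible. In Example 1, repairing it by $\downarrow$ raises each agent's cost from $3$ to $m+4$. In equilibrium, the repair costs each agent at most a factor of two. Part (c) gives the comparison with the optimum.

**Corollary 1.** *Let $\|\cdot\|$ be a norm on $\mathbb R^n$ that is invariant under permutations and monotone on nonnegative vectors. Then $\|c(Z^*)\|\le(2n-2)\,\|c(O)\|$ for every labeling $O$. In particular, this holds for the social cost and for the largest individual cost.*

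Neither constant can be improved. The bounds can be approached for all agents at once, and hence for all these norms.

**Theorem 3.** *For every standard distance, $n\ge2$ and $\varepsilon>0$, there are a framework, a profile and a complete labeling $O$ such that every $Z\in\mathcal E(P)$ and every agent $i$ satisfy*
$$d(L_i,Z)>(2n-2-\varepsilon)\,d(L_i,O)\quad\text{and}\quad d(L_i,Z)>(2-\varepsilon)\,d(L_i,\sqcap P).$$

Thus Theorem 1 does not extend to distances. Linear growth in $n$ is, however, unavoidable for operators of this kind.

**Observation 2.** *Fix a standard distance and $n\ge2$. On two mutually defeating arguments, there is a profile at which every equilibrium of every compatible unanimous operator has at least $n-1$ times the optimal social cost.*

The sincere outcome can be computed in polynomial time. A good equilibrium is harder to find.

**Theorem 4.** *Let $n=2$, let $d$ be the Hamming or IUO Hamming distance, and fix $C\ge2$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm, given a framework and a profile, always returns some $Z\in\mathcal E(P)$ whose social cost is at most $C$ times that of the best complete labeling.*

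#### 3.3.2 The Credulous and Super Credulous Operators

Under these operators, a single agent can both add and remove commitments. This can destroy stability altogether.

**Theorem 5.** *For every $n\ge2$, there are a framework and a profile at which neither the credulous nor the super credulous operator has an equilibrium, under the Hamming or the IUO Hamming distance.*

## 4 Equilibrium Selection

By Lemma 1 and Observation 1, the worst equilibrium of the skeptical operator can be arbitrarily bad. We consider two ways of avoiding this. Preferences in this section are distance based.

### 4.1 Pareto Optimal Equilibria

It is enough that the agents do not settle on an equilibrium that another equilibrium dominates.

**Theorem 6.** *For every additive distance, if $Z\in\mathcal E(P)$ is Pareto optimal in $\mathcal E(P)$, then $SC(Z)\le\big(2n-\frac1{n-1}\big)SC(O)$ for every labeling $O$.*

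### 4.2 Roll Call Voting

The same guarantee can be obtained without any coordination.

**Definition 5 (Roll call outcome).** In a *roll call*, agents $1,\dots,n$ submit their ballots in this order, each seeing the earlier ballots, and the operator is then applied. A *roll call outcome* is the outcome of a pure subgame perfect equilibrium of this game.

Roll call outcomes exist by backward induction.

**Theorem 7.** *For every additive distance, every roll call outcome $Z$ of the skeptical operator satisfies $SC(Z)\le\big(2n-\frac1{n-1}\big)SC(O)$ for every labeling $O$.*

**Theorem 8.** *For every standard distance and $n\ge2$, the constant in Theorems 6 and 7 cannot be lowered, even if $O$ is required to be complete.*

A slightly weaker bound needs only unanimity, so it also covers the other two operators.

**Observation 3.** *For every additive distance, every roll call outcome $Z$ of a unanimous operator satisfies $SC(Z)\le(2n+1)\,SC(O)$ for every labeling $O$.*

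Table 2 collects the results for the standard distances.

| | Skeptical | Credulous and super credulous |
|---|---|---|
| Sincere voting | unbounded (Obs. 1) | unbounded (Obs. 1) |
| Best equilibrium | $2n-2$ (Cor. 1, Thm. 3) | may not exist† (Thm. 5) |
| Worst equilibrium | unbounded (Lem. 1, Obs. 1) | may not exist† |
| Worst undominated equilibrium | $2n-\frac1{n-1}$ (Thms. 6, 8) | may not exist† |
| Worst roll call outcome | $2n-\frac1{n-1}$ (Thms. 7, 8) | at most $2n+1$ (Obs. 3) |

*Table 2: Supremum of the ratio of the social cost to that of the best complete labeling. † Proved for the Hamming and IUO Hamming distances.*

## 5 Discussion and Future Work

In [2, 8], benevolence appears as a reason to tolerate manipulation of the skeptical operator. The results above give lying a larger role: a compatible operator has no bounded welfare guarantee without it. Agents who agree on conclusions for different reasons have to endorse some common reasons. Theorem 2 shows that they can always do so in a way that is stable, harms nobody and has bounded cost.

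Campbell and Kelly [9] study voting rules under which every profitable manipulation benefits all voters. Their aim is to classify such rules, rather than to measure the quality of equilibria. The welfare effects of repeated manipulation have been studied for elections [5, 12] and, by Terzopoulou and Endriss [17], for the premise-based and plurality rules in judgment aggregation. Those papers consider equilibria reached by unilateral moves. Example 1 shows that profitable unilateral moves from the sincere profile are not enough here. Gruszecki and Anshelevich [11] bound the cost of equilibria in facility location when only some agents may lie. We know of no earlier bounds on the equilibria of labeling aggregation operators.

Several of our tools are familiar. Bounding the best equilibrium by minimizing a potential is the method of Anshelevich et al. [1], although our function acts as a potential only for withdrawals. For $\alpha=2$, minimizing it amounts to choosing a feasible labeling nearest to $\sqcap P$, in the spirit of distance-based aggregation [4, 14]. Sequential voting games are studied in [18], and Paes Leme, Syrgkanis and Tardos [15] showed that sequential play can remove the bad equilibria of a simultaneous game.

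Three questions remain open. We do not know whether Observation 3 is tight for the credulous operators when $n\ge3$. We have not proved Theorems 4 and 5 for the issue-wise distances. Finally, it would be useful to know how much of Theorem 2 survives when agents are uncertain about one another's opinions.

# Appendix

## A General Lemmas

**Proof of Lemma 1.** Let $R$ be an equilibrium with outcome $Z$, and let $W\sqsubseteq Z$ be complete. Since $W$ lies below every ballot, any agent can obtain $W$ by submitting it. So no agent strictly prefers $W$.

Conversely, suppose no agent strictly prefers a complete labeling below $Z$, and let everyone submit $Z$. As $n\ge2$, every deviation yields a complete labeling below $Z$, so none is profitable. ∎

We now define the potential. For an argument $A$ and a label $l$, let
$$\gamma_i(A,l)=\delta(L_i(A),l)-\delta(L_i(A),\mathtt{undec}).$$
Thus $\gamma_i(A,\mathtt{undec})=0$. For decided $l$, the value is $-1$ if $L_i(A)=l$, is $\alpha-1$ if $L_i(A)$ is the opposite label, and is $1$ if $L_i(A)=\mathtt{undec}$. All values lie in $[-1,1]$. Put
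$$g(A,l)=\max_i\gamma_i(A,l),\qquad \Phi(Z)=\sum_A w_A\,g(A,Z(A)).$$
So $\Phi$ charges each label at the rate of the agent who likes it least. Let $m_i$ be the total weight of the arguments decided by $L_i$.

**Lemma 2.** *For every agent $i$ and all labelings $Z,W$:*

*(i) $d(L_i,Z)\le m_i+\Phi(Z)$, with equality if $Z\sqsubseteq L_j$ for all $j\ne i$;*

*(ii) if $W\sqsubseteq Z$, then $d(L_i,Z)-d(L_i,W)\le\Phi(Z)-\Phi(W)$.*

*Proof.* We have $d(L_i,Z)=m_i+\sum_Aw_A\gamma_i(A,Z(A))$ and $\gamma_i\le g$. If $Z\sqsubseteq L_j$ for all $j\ne i$, then $\gamma_j(A,Z(A))=-1$ for these $j$ whenever $Z$ decides $A$, so agent $i$ attains the maximum. This proves (i).

For (ii), sum $w_A\gamma_i(A,Z(A))\le w_Ag(A,Z(A))$ over the arguments decided by $Z$ but not by $W$. ∎

**Lemma 3.** *Let $O$ be a labeling and $r_k=d(L_k,O)$. If $d(L_i,Z)\le r_i+b\sum_{k\ne i}r_k$ for some agent $i$, then $SC(Z)\le\max\{2n-1,\,1+nb\}\,SC(O)$.*

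*Proof.* For $k\ne i$, the triangle inequality gives $d(L_k,Z)\le r_k+r_i+d(L_i,Z)$. Hence
$$SC(Z)\le(n-1)r_i+\sum_{k\ne i}r_k+n\,d(L_i,Z)\le(2n-1)r_i+(1+nb)\sum_{k\ne i}r_k.\qquad∎$$

In a skeptical roll call, the *running outcome* is the greatest complete labeling below the ballots submitted so far. The next agent can move it to any complete labeling below it, and to no other.

**Lemma 4.** *Suppose every agent strictly prefers the complete labeling $Z$ to every other complete labeling below $Z$. If agent 1 submits $Z$ in a skeptical roll call, every subgame perfect continuation ends in $Z$.*

*Proof.* We show by backward induction that every subgame with running outcome $Z$ ends in $Z$. This is clear after the last ballot. Before that, the agent to move can secure $Z$ by submitting it, by the induction hypothesis. Any different final outcome lies below $Z$ and is strictly worse for her. ∎

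The next lemma lets us describe examples by trees, for all four standard distances at once. In a finite rooted tree $T$, write $u\le v$ if $u$ lies on the path from the root to $v$. An *item tree* assigns a finite set $I(v)$ of *items* to each node, with $I(u)\subseteq I(v)$ whenever $u\le v$. Items have positive rational weights, and $\mu$ denotes total weight. Put $D(u,v)=\mu(I(u)\,\triangle\,I(v))$.

**Lemma 5.** *Fix an item tree, a standard distance and $\theta,K>0$. There are a framework, a number $\lambda>0$ and complete labelings $\Lambda_v$ $(v\in T)$ with the following properties, where all other complete labelings are called* remote.

*(i) $\Lambda_u\sqsubseteq\Lambda_v$ if and only if $u\le v$. No remote labeling lies above any $\Lambda_v$.*

*(ii) $D(u,v)\le d(\Lambda_u,\Lambda_v)/\lambda<D(u,v)+\theta$.*

*(iii) $d(\Lambda_v,Z)>\lambda K$ for every remote $Z$.*

*(iv) If $P=(\Lambda_{v_1},\dots,\Lambda_{v_n})$, then $d(\Lambda_{v_i},\sqcap P)/\lambda<\mu\big(I(v_i)\setminus\bigcap_jI(v_j)\big)+\theta$.*

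*(v) Let $u,v$ be incomparable, with deepest common ancestor $s$. If $Z$ is admissible and compatible with $\Lambda_u$ and $\Lambda_v$, then $d(\Lambda_t,Z)\ge\lambda\,\mu(I(t)\setminus I(s))$ for all $t\in T$.*

*Proof.* **Construction.** Add one new item, of integer weight at least $K+2$, to every $I(v)$. This changes none of the set differences in the statement. Choose an integer $N>4|T|/\theta$ that makes $N\mu(e)$ an integer for every item $e$. Split each item $e$ into $N\mu(e)$ *units*, and let $U(v)$ be the set of units of $I(v)$.

Extend $T$ to a tree $T^+$ with a new root $0$. Its children are the old root and a new leaf $z_x$ for each unit $x$. Put $U(z_x)=\{x\}$.

The framework has arguments $a_v,b_v$ for each node $v\ne0$, and arguments $x,y_x$ for each unit $x$. Its defeats are:

- $b_v\rightharpoonup b_v$ and $b_v\rightharpoonup a_v$;
- $y_x\rightharpoonup y_x$ and $y_x\rightharpoonup x$;
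- $a_v\rightharpoonup a_u$ if $u$ and $v$ are incomparable;
- $a_v\rightharpoonup b_u$ if $u\le v$;
- $a_v\rightharpoonup y_x$ if $x\in U(v)$.

**Complete labelings.** A self-defeating argument is never $\mathtt{in}$ in an admissible labeling. In a complete labeling, the nodes $v$ with $a_v$ labeled $\mathtt{in}$ form a chain. If the chain is empty, nothing is $\mathtt{out}$. Since every argument has a defeater, everything is then undecided. Call this labeling $\Lambda_0$.

Otherwise, let $v$ be the deepest node of the chain. A node incomparable with an ancestor of $v$ is also incomparable with $v$. The following labels are therefore forced:

- $a_u$ is $\mathtt{out}$ for $u$ incomparable with $v$;
- $b_u$ is $\mathtt{out}$ and $a_u$ is $\mathtt{in}$ for $0\ne u\le v$;
- $y_x$ is $\mathtt{out}$ and $x$ is $\mathtt{in}$ for $x\in U(v)$;
- everything else is undecided.

Call this labeling $\Lambda_v$. It is admissible, and each undecided argument has an undecided defeater and no $\mathtt{in}$ defeater, so it is complete. The complete labelings thus correspond to the nodes of $T^+$, in the same order. This gives (i). The remote labelings are $\Lambda_0$ and the $\Lambda_{z_x}$.

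**Issues.** The arguments $x$ and $y_x$ always have opposite labels. No other argument is in their issue, for the following reasons.

- $\Lambda_{z_x}$ decides $x$, but decides no other pair $x',y_{x'}$ and no $b_u$ with $u\ne z_x$.
- For $x'\ne x$, the labeling $\Lambda_{z_{x'}}$ decides every $a_u$ but not $x$.
- For $v\in T$ with $x\in U(v)$, the labeling $\Lambda_v$ decides $x$ but not $b_{z_x}$.

So each pair $\{x,y_x\}$ has total weight $\kappa$, where $\kappa=2$ for the two Hamming distances and $\kappa=1$ for the two issue-wise distances. Put $\lambda=\kappa N$.

**Distances.** For $u,v\in T$, the pairs $\{x,y_x\}$ contribute exactly $\lambda D(u,v)$ to $d(\Lambda_u,\Lambda_v)$. The arguments $a_{z_x},b_{z_x}$ have the same labels in all $\Lambda_v$ with $v\in T$. The remaining $2|T|$ arguments contribute at most $4|T|<\lambda\theta$. This proves (ii), and the same count proves (iv).

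A remote labeling accepts at most one unit, whereas each $\Lambda_v$ with $v\in T$ accepts at least $N(K+2)$ units. This proves (iii).

For (v), suppose $y_x$ is $\mathtt{out}$ in $Z$. Then some $a_r$ with $x\in U(r)$ is $\mathtt{in}$. By compatibility, $r$ is comparable with both $u$ and $v$, so $r\le s$ and $x\in U(s)$. Hence $Z$ leaves $y_x$ and $x$ undecided for every $x\notin U(s)$. Each such unit in $U(t)$ contributes $\kappa$ to $d(\Lambda_t,Z)$. ∎

## B Equilibria

**Proof of Observation 1.** Take a root with no items and $n$ leaves $v_1,\dots,v_n$, all carrying the same single item of weight $1$. Apply Lemma 5 with $\theta=1/C$. Let $L_i=\Lambda_{v_i}$ and $O=L_1$. By (ii), $SC(O)<n\lambda/C$. If two agents are sincere, the outcome $Z$ is admissible and compatible with their opinions, so $SC(Z)\ge n\lambda$ by (v). ∎

**Proof of Theorem 1.** Consider the complete labelings that all agents weakly prefer to $so(P)$. Choose $Z$ that is Pareto optimal in this finite nonempty set. By transitivity, $Z$ is Pareto optimal among all complete labelings.

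Fix an agent $i$ and a complete $W\sqsubseteq Z$. Wherever $L_i$ is undecided, $so(P)$ agrees with it, and therefore so does $Z$. Passing from $Z$ to $W$ thus changes only arguments decided by $L_i$, and it makes them undecided. Her set of disagreements can only grow, which settles the Hamming set case.

In the IUO case, $Z$ also has no $\mathtt{in}$/$\mathtt{out}$ difference with $L_i$, because $so(P)$ has none. Then $W\sqsubseteq Z\sqsubseteq L_i$, and again she weakly prefers $Z$. By Lemma 1, $Z\in\mathcal E(P)$. ∎

**Proof of Theorem 2.** Let $\mathcal D$ be the set of complete labelings that lie below at least one opinion. It contains $so(P)$ and every $L_j$. Among the minimizers of $\Phi$ on $\mathcal D$, choose $Z^*$ minimal with respect to $\sqsubseteq$. By Lemma 2(i),
$$d(L_i,Z^*)\le m_i+\Phi(W)\qquad\text{for all $i$ and all } W\in\mathcal D.\tag{1}$$

**Part (d).** A complete $W$ strictly below $Z^*$ belongs to $\mathcal D$, so $\Phi(W)>\Phi(Z^*)$. Now apply Lemma 2(ii).

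**Equilibrium.** Choose $j$ with $Z^*\sqsubseteq L_j$. Let $j$ be sincere and let all others submit $Z^*$. The outcome is $Z^*$. By (d), an agent cannot gain if some other agent submits $Z^*$.

The only remaining case is $n=2$, with deviating agent $i\ne j$. Any outcome $W$ she can obtain lies below $L_j$. Then $d(L_i,W)=m_i+\Phi(W)\ge d(L_i,Z^*)$, by Lemma 2(i) and (1).

**Part (a).** Take $W=so(P)$ in (1) and use the equality case of Lemma 2(i).

**Part (b).** Take $W=L_i$ in (1). The right side becomes
$$\sum_{A\text{ decided by }L_i}w_A\big(1+g(A,L_i(A))\big).$$
The term for $A$ is $0$ if all agents agree on $A$. Otherwise it is at most $2w_A$, and $A$ contributes $w_A$ to $d(L_i,\sqcap P)$.

**Part (c).** Average (1) over $W=L_j$ with $j\ne i$. Fix an argument $A$, and write $x_k=L_k(A)$, $o=O(A)$ and $g(l)=g(A,l)$. It suffices to prove
$$\delta(x_i,\mathtt{undec})+\frac1{n-1}\sum_{j\ne i}g(x_j)\ \le\ \delta(x_i,o)+\beta\sum_{k\ne i}\delta(x_k,o).\tag{2}$$

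If all $x_k$ are equal, the left side is $0$. In any case it is at most $2$. Since $\beta\ge1$, (2) therefore holds whenever two or more agents differ from $o$. It remains to consider the case in which exactly one agent $h$ differs from $o$.

- Suppose $o=\mathtt{undec}$. Then $g(x_h)=1$. If $h=i$, both sides equal $1$. If $h\ne i$, the left side is $\frac1{n-1}$ and the right side is $\beta$.
- Suppose $o$ is decided and $x_h=\mathtt{undec}$. Then $g(o)=1$. If $h=i$, both sides equal $1$. If $h\ne i$, both sides equal $1+\frac{n-2}{n-1}=\beta$.
- Suppose $o$ and $x_h$ are opposite decided labels. Then $g(o)=g(x_h)=\alpha-1$. The left side is $\alpha$, and the right side is $\alpha$ or $\beta\alpha$.

Multiplying (2) by $w_A$ and summing over $A$ gives (c). ∎

**Proof of Corollary 1.** Let $\pi$ be the cyclic shift of coordinates. Part (c) says that
$$0\le c(Z^*)\le c(O)+\beta\sum_{t=1}^{n-1}\pi^t c(O)$$
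coordinatewise. Take norms and use $1+(n-1)\beta=2n-2$. ∎

**Proof of Theorem 3.** Fix a rational $\eta\in(0,1)$. Take items $p_1,\dots,p_n$ of weight $1$ and $q_1,\dots,q_{n-1}$ of weight $1-\eta$. The nodes are the subsets of $[n]=\{1,\dots,n\}$. The root is $\emptyset$, and the parent of a nonempty $J$ is $J\setminus\{\max J\}$. Let
$$I(J)=\{p_j:j\in J\}\cup\{q_t:t\le\min(|J|,n-1)\}.$$
Apply Lemma 5 with $\theta=\eta/2$ and $K=2n$. Put $L_i=\Lambda_{[n]\setminus\{i\}}$ and $O=\Lambda_{[n]}$. The node of agent $i$ carries every item except $p_i$.

Let $J\ne\emptyset$ and $j=\max J$. Passing to the parent of $J$ removes $p_j$ and at most one item $q_t$. This reduces the $D$-distance to agent $j$'s node by at least $\eta$. By Lemma 5(ii) and Lemma 1, $\Lambda_J\notin\mathcal E(P)$.

Every $Z\in\mathcal E(P)$ is therefore $\Lambda_\emptyset$ or remote. In both cases,
$$d(L_i,Z)\ge\lambda(n-1)(2-\eta).$$
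On the other hand, Lemma 5(ii) and (iv) give $d(L_i,O)<\lambda(1+\theta)$ and $d(L_i,\sqcap P)<\lambda(n-1+\theta)$. Taking $\eta$ small proves both claims. ∎

**Proof of Observation 2.** Let $A$ and $B$ defeat each other. There are three admissible labelings: $L_A$ accepts $A$, $L_B$ accepts $B$, and $L_\bot$ decides nothing. Let agent $n$ hold $L_\bot$ and let all others hold $L_A$.

Suppose the outcome is $L_A$, so that no ballot is $L_B$. If some other agent submits $L_A$, agent $n$ obtains $L_\bot$ by submitting $L_B$, by compatibility. Otherwise she obtains $L_\bot$ by submitting it, by unanimity. So every equilibrium outcome is $L_\bot$ or $L_B$. Each has social cost at least $(n-1)\,d(L_A,L_\bot)=(n-1)\,SC(L_A)$. ∎

**Proof of Theorem 4.** Let $\varphi$ be a nonempty CNF formula with nonempty clauses, and let $\mathit{Lit}$ be the set of all literals over its variables. Call a set of literals *forbidden* if it is $\{x,\neg x\}$ for a variable $x$, or if it consists of the negations of the literals of a clause.

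Build two disjoint copies of the following framework.

- For each literal $l$, there are mutually defeating arguments $a_l$ and $b_l$, and $b_l$ also defeats itself.
- For each forbidden set $F$, there is an argument $k_F$. It is defeated by the $b_l$ with $l\in F$, and it defeats every $b_l$.
- For each variable $x$, there is a self-defeating argument $e_x$, which is defeated by $a_x$ and $a_{\neg x}$.
- There is an argument $t$, which is defeated by every $e_x$.

Add a self-defeating argument $y$, defeated by both copies of $t$. Let $Q$ be the number of arguments so far. Finally, add $N=\lceil C\rceil Q$ *conclusions*, each defeated only by $y$.

In a complete labeling, the self-defeating arguments are never $\mathtt{in}$, and so the others are never $\mathtt{out}$. Within one copy, let $\Gamma=\{l:a_l\text{ is }\mathtt{in}\}$. Then $b_l$ is $\mathtt{out}$ exactly when $l\in\Gamma$, and $k_F$ is $\mathtt{in}$ exactly when $F\subseteq\Gamma$. If some $k_F$ is $\mathtt{in}$, then $\Gamma=\mathit{Lit}$.

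The complete labelings therefore correspond to the pairs $(\Gamma_1,\Gamma_2)$ in which each component either equals $\mathit{Lit}$ or contains no forbidden set. They are ordered by inclusion. The conclusions are accepted exactly when some component *covers* the variables, that is, contains a literal of each.

Let $L_1=(\mathit{Lit},\emptyset)$ and $L_2=(\emptyset,\mathit{Lit})$. Then $SC(L_1)\le Q$, while leaving the conclusions undecided costs at least $2N>CQ$. So the algorithm returns an equilibrium outcome $(\Gamma_1,\Gamma_2)$ in which some component, say $\Gamma_1$, covers the variables. Either $\Gamma_1$ is a satisfying assignment or $\Gamma_1=\mathit{Lit}$.

Suppose $\Gamma_1=\mathit{Lit}$ and $\varphi$ has a satisfying assignment $\Gamma$. Then $(\Gamma,\Gamma_2)$ lies strictly below the outcome, and it differs from the outcome only inside the first copy, where agent 2 is undecided. She strictly prefers it, contrary to Lemma 1. Thus $\varphi$ is satisfiable if and only if a component of the output is a satisfying assignment. ∎

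**Proof of Theorem 5.** The framework consists of the following arguments.

- For $j\in[n]$, there are mutually defeating arguments $p_j$ and $v_j$. Any two distinct $v_j$ also defeat each other.
- For each nonempty $J\subseteq[n]$, there is an argument $k_J$, defeated by the $v_j$ with $j\in J$.
- For $i=1,2$, there are mutually defeating arguments $s_i$ and $e_i$.
- For $t\in[n]$, there is a self-defeating argument $y_t$. It is defeated by each $k_J$ with $|J|=t$, by $s_1$ if $t$ is odd, and by $s_2$ if $t$ is even.

Let $Q$ be the number of these arguments, and let $N=4Q+1$. For each $t$, add a *block* of $N$ arguments, each defeated only by $y_t$. In an admissible labeling, no $y_t$ is $\mathtt{in}$ and no block argument is $\mathtt{out}$.

For $i=1,2$, the opinion $L_i$ accepts $s_i$, rejects the arguments that $s_i$ defeats, accepts the blocks thereby defended, and decides nothing else. These labelings are complete. The other opinions are arbitrary.

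For admissible $Z$, let $\sigma(Z)$ be the number of accepted arguments in odd blocks minus the number in even blocks. Up to additive terms in $[0,2Q]$, the distances of $Z$ from $L_1$ and $L_2$ are, respectively,
$$N\lceil n/2\rceil-\sigma(Z)\qquad\text{and}\qquad N\lfloor n/2\rfloor+\sigma(Z).\tag{3}$$

We claim that each agent can force $\sigma=N$, and can also force $\sigma=0$, whatever the others submit.

Let $R^0$ be the complete labeling that accepts $e_1,e_2$ and all $p_j$. For $j\in[n]$, let $R^j$ be the complete labeling that accepts $e_1,e_2,v_j$ and all $p_k$ with $k\ne j$. Let $V_0$ be the set of indices $j$ such that another agent's ballot accepts $v_j$. A ballot accepts at most one $v_j$, so $|V_0|\le n-1$.

Let the agent submit either $R^0$, and put $V=V_0$, or $R^j$ for some $j\notin V_0$, and put $V=V_0\cup\{j\}$. We show that both operators then accept exactly the blocks $t\le n-|V|$.

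Let $M$ be the labeling that does the following and decides nothing else:

- it accepts $p_j$ and rejects $v_j$ for $j\notin V$;
- it accepts each $k_J$ with $J\cap V=\emptyset$;
- it rejects $y_t$ and accepts block $t$ for $t\le n-|V|$.

Then $M$ is admissible and lies below the agent's ballot. A ballot opposing a label of $M$ would have to accept some $v_j$ with $j\notin V$, and none does. Hence $M\sqsubseteq\sqcup R$, and so $M\sqsubseteq co(R)\sqsubseteq sco(R)$.

Conversely, suppose the outcome accepts an argument of block $t$. By admissibility, it accepts a defeater of $y_t$. This is not $s_1$ or $s_2$, which the agent's ballot rejects, so it is some $k_J$ with $|J|=t$. A ballot that accepts $v_j$ with $j\in J$ rejects $k_J$. Compatibility therefore gives $J\cap V=\emptyset$, and so $t\le n-|V|$.

Thus $\sigma=N$ if $n-|V|$ is odd, and $\sigma=0$ if it is even. The agent can choose either parity, which proves the claim.

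Now take any ballots. If $\sigma\le N/2$, agent 1 can force $\sigma=N$. Otherwise agent 2 can force $\sigma=0$. By (3), the deviating agent gains at least $N/2-2Q>0$. ∎

## C Equilibrium Selection

**Proof of Theorems 6 and 7.** Let $Z^*$ be given by Theorem 2. In both theorems, some agent $i$ satisfies $d(L_i,Z)\le d(L_i,Z^*)$.

In Theorem 6, this holds because $Z^*\in\mathcal E(P)$ does not dominate $Z$. In Theorem 7, it holds for $i=1$, who can secure $Z^*$ by Theorem 2(d) and Lemma 4.

Now apply Theorem 2(c) and Lemma 3 with $b=\beta$, noting that
$$1+n\beta=2n-\frac1{n-1}\ge2n-1.\qquad∎$$

**Proof of Theorem 8.** Let $m=n-1$ and $G=\{2,\dots,n\}$, and fix a rational $\eta\in(0,1)$. Take the following items:

- $p_j$ for $j\in G$, each of weight $1$;
- $q_1,\dots,q_{m-1}$, each of weight $1-\eta$;
- $f$, of weight $\phi=2m-1-m\eta$;
- $h$, of weight $4n$.

The root $\rho$ has no items and has two children, $\zeta$ and $\emptyset$. The node $\zeta$ is a leaf carrying every item except $f$. The subtree at $\emptyset$ consists of the sets $J\subseteq G$, with the parent rule from the proof of Theorem 3, and
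$$I(J)=\{h,f\}\cup\{p_j:j\in J\}\cup\{q_t:t\le\min(|J|,m-1)\}.$$

Apply Lemma 5 with $\theta=\eta/2$ and $K=4n$. Put $L_1=O=\Lambda_G$, and $L_k=\Lambda_{G\setminus\{k\}}$ for $k\in G$. Call $\Lambda_\rho$ and the remote labelings *bad*. Every complete labeling below a bad one is bad. Lemma 5 also gives three facts about preferences.

1. Every agent strictly prefers $\Lambda_\zeta$ and every $\Lambda_J$ to every bad labeling. This is because the items other than $h$ weigh less than $4m-2$ in total.
2. For $J\ne\emptyset$, agent $\max J$ strictly prefers the parent of $J$ to $J$. Every other agent strictly prefers $J$ to its parent, since her node carries all the items in which they differ.
3. Agent 1 strictly prefers $\Lambda_\zeta$ to $\Lambda_\emptyset$, since $D(G,\zeta)=\phi$ and $D(G,\emptyset)=\phi+\eta$.

**Pareto optimality.** By Lemma 1 and facts 1 and 2, $\mathcal E(P)$ contains $\Lambda_\zeta$ and contains no $\Lambda_J$ with $J\ne\emptyset$. By facts 1 and 3, $\Lambda_\zeta$ is agent 1's unique best member of $\mathcal E(P)$. It is therefore Pareto optimal in $\mathcal E(P)$.

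**Roll call.** Write $J_{<i}=\{j\in J:j<i\}$. We claim that if the running outcome after $i-1$ ballots is $\Lambda_J$, where $2\le i\le n+1$, then every subgame perfect continuation ends in $\Lambda_{J_{<i}}$.

This is clear for $i=n+1$. For $i\le n$, agent $i$ can move the running outcome to an initial segment of $J$ or to a bad labeling. By backward induction, the final outcomes available to her are the initial segments of $J_{<i+1}$ and some bad labelings. By facts 1 and 2, her unique best one is $J_{<i}$. This proves the claim.

Consequently, agent 1 obtains $\Lambda_\emptyset$ if she submits any $\Lambda_J$. She obtains a bad outcome if she submits a bad labeling. By Lemma 4, she obtains $\Lambda_\zeta$ if she submits it. So $\Lambda_\zeta$ is the unique roll call outcome.

**Cost.** For $k\in G$, we have $D(G\setminus\{k\},\zeta)=\phi+1$ and $D(G\setminus\{k\},G)=1$. Hence
$$\frac{SC(\Lambda_\zeta)}{SC(O)}\ge\frac{n\phi+m}{m(1+\theta)}.$$
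As $\eta\to0$, the right side tends to $\frac{n(2m-1)+m}{m}=2n-\frac1{n-1}$. ∎

**Proof of Observation 3.** Fix a subgame perfect equilibrium with outcome $Z$. Let $Z_i$ be its outcome in the subgame where agents $1,\dots,i-1$ have all submitted $L_n$. Then $Z_1=Z$, and $Z_{n+1}=L_n$ by unanimity.

Agent $i$ may also submit $L_n$, so $d(L_i,Z_i)\le d(L_i,Z_{i+1})$. Hence $d(L_n,Z_n)=0$, and for $i<n$,
$$d(L_i,Z_i)\le d(L_i,L_{i+1})+d(L_{i+1},Z_{i+1}).$$
With $r_k=d(L_k,O)$, summing gives
$$d(L_1,Z)\le\sum_{i<n}(r_i+r_{i+1})\le r_1+2\sum_{k\ne1}r_k.$$
Apply Lemma 3 with $b=2$. ∎
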